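\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2.5em,itemsep=4pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title[Khintchine-type stability via counting repeats]{Khintchine-type stability for log-monotone even moments via counting repeats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be a weighted sum of independent copies of a symmetric random variable $X$ for which $k!\,\E[X^{2k}]/(2k)!$ is log-concave or log-convex in $k$. For even $p$, Ch\'avez and Sheng proved sharp comparisons between $\norm{S}_p$ and $\norm{S}_2$, with stability estimates at the coordinate and Gaussian extremizers. We give a short, self-contained proof of these results, including the sharpness of the constants. We draw $p/2$ random indices and use a single two-sided bound in terms of the number of repeated draws. A separate argument proves their diagonal stability conjecture for even $p\geq4$ when $\E[X^4]\neq3(\E[X^2])^2$. In the remaining cases, no positive dimension-free constant exists.
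\end{abstract}

\maketitle

\section{Introduction}

\subsection{Foreword}
The $L_p$ norms of a weighted sum of independent random signs are comparable, with constants that do not depend on the weights. This goes back to Khintchine \cite{Khintchine}, and the best constants in the comparison with $L_2$ are known through the work of Szarek \cite{Szarek}, Haagerup \cite{Haagerup} and others. A stability estimate improves a sharp inequality by a term that grows as the weights move away from an extremizer. Such estimates have been obtained for random signs \cite{BMNO,De,GaoQian,Jakimiuk}, for uniform vectors on spheres \cite{JTT} and for Gaussian mixtures \cite{JakimiukBalls,JP}.

Ch\'avez and Sheng \cite{CS} proved two stability theorems for even $p$ under a condition on the moments of the summands. The purpose of this paper is to simplify their proof.

Throughout, $X$ is a symmetric random variable with all moments finite and $\E[X^2]>0$. We write $S=\sum_{k=1}^na_kX_k$, where $a\in\R^n$ and the $X_k$ are independent copies of $X$. The exponent $p=2q$ is a positive even integer. We set $\eta_p=\norm{X}_p/\norm{X}_2$ and let $\gamma_p$ be the $L_p$ norm of a standard Gaussian $Z$, so that $\gamma_p^p=p!/(2^qq!)$. Constants implicit in $O(\cdot)$ depend only on $q$ and the law of $X$.

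\begin{definition}
For $k\geq0$, let $r_k=k!\,\E[X^{2k}]/(2k)!$. The sequence $(r_k)$ is \emph{log-concave} if the ratios $r_{k+1}/r_k$ are nonincreasing, and \emph{log-convex} if they are nondecreasing. In either case it is \emph{log-monotone}.
\end{definition}

\subsection{Coordinate stability}
The first result is \cite[Theorem 1.2]{CS}. Its deficit is $\delta_q(a)=1-\sum_ka_k^p$, which for $q\geq2$ vanishes on the unit sphere exactly at the coordinate vectors and their negatives.

\begin{theorem}\label{thm:Coordinate}
Let $q\geq1$ and $\sum_ka_k^2=1$. Put $A_p=2^q\gamma_p^p\,|r_1r_{q-1}-r_q|$.
\begin{enumerate}
\item For log-concave $(r_k)$, we have $r_1r_{q-1}\geq r_q$ and
\[
\norm{S}_p^p\geq\eta_p^p\norm{S}_2^p+A_p\,\delta_q(a).
\]
\item For log-convex $(r_k)$, we have $r_1r_{q-1}\leq r_q$ and
\[
\norm{S}_p^p\leq\eta_p^p\norm{S}_2^p-A_p\,\delta_q(a).
\]
\end{enumerate}
In both cases the two sides differ by $O(\delta_q(a)^2)$, so the bounds are asymptotically sharp at the coordinate vectors.
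\end{theorem}

In \cite{CS}, sharpness is verified along the curve $(\sqrt{1-t^2},t,0,\ldots,0)$. The error term above is uniform in $a$ and $n$.

\subsection{Gaussian stability}
The second result is \cite[Theorem 1.4]{CS}.

\begin{definition}
Let $q\geq2$ and $\sum_ka_k^2=1$. Set $\Delta_q(a)=1$ if $n<q$, and otherwise
\[
\Delta_q(a)=1-q!\binom nq\Big(\frac{1-\sum_ka_k^4}{n(n-1)}\Big)^{q/2}.
\]
\end{definition}

\begin{theorem}\label{thm:Gaussian}
Let $q\geq2$ and $\sum_ka_k^2=1$. Put $B_p=2^q\gamma_p^p\,r_1^{q-2}|r_1^2-r_2|$.
\begin{enumerate}
\item For log-concave $(r_k)$, we have $r_1^2\geq r_2$ and
\[
\norm{S}_p^p\leq\gamma_p^p\norm{S}_2^p-B_p\,\Delta_q(a).
\]
\item For log-convex $(r_k)$, we have $r_1^2\leq r_2$ and
\[
\norm{S}_p^p\geq\gamma_p^p\norm{S}_2^p+B_p\,\Delta_q(a).
\]
\end{enumerate}
If every $a_k$ equals $n^{-1/2}$, then in both cases the two sides differ by $O(n^{-2})$, while $\Delta_q(a)\geq1/n$. Thus $B_p$ is asymptotically sharp in the Gaussian limit.
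\end{theorem}

\subsection{Classic inequalities}
The comparison without deficits is \cite[Theorem 1.5]{CS}.

\begin{theorem}\label{thm:Classic}
For every even $p\geq2$ and every $a\in\R^n$,
\begin{enumerate}
\item $\eta_p\norm{S}_2\leq\norm{S}_p\leq\gamma_p\norm{S}_2$ when $(r_k)$ is log-concave;
\item $\gamma_p\norm{S}_2\leq\norm{S}_p\leq\eta_p\norm{S}_2$ when $(r_k)$ is log-convex.
\end{enumerate}
These are the best constants that do not depend on $n$.
\end{theorem}

The variables in (a) are the ultra sub-Gaussian variables of Nayar and Oleszkiewicz, who proved the upper bound for them \cite{NO}. They include the type-$\mathcal L$ variables treated by Newman \cite{Newman}; see \cite{HNT}. For Gaussian mixtures, (b) is contained in \cite{ENT}.

\subsection{Counting repeats}
Draw $q$ indices independently, choosing $i$ with probability $a_i^2$. The normalized $p$th moment of $S$ is the mean of a weight $W$ attached to the draws. Our observation is that $W$ is trapped between two functions of one integer, the number $R$ of repeated draws. This is Lemma \ref{lem:Repeats}. Theorem \ref{thm:Classic} then says that $0\leq R\leq q-1$. Theorem \ref{thm:Coordinate} records the gain when $R\neq q-1$, and Theorem \ref{thm:Gaussian} the gain when $R\neq0$.

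The proof in \cite{CS} is the only earlier one that we know for the two stability theorems. It uses Muirhead's lemma to show that $\prod_ir_{\alpha_i}$ is Schur-monotone in $\alpha$, finds an extremal partition for each theorem, and establishes sharpness by two asymptotic expansions of the moments. We need no majorization, and the argument works under a hypothesis for which that Schur-monotonicity can fail (Section \ref{sec:Weaker}). We also need neither the expansions nor the central limit theorem. Each pointwise bound is an equality outside a rare event, so sharpness follows from a union bound.

Several ingredients are not new. Like \cite{CS}, we start from the standard multinomial expansion of an even moment. The two-valued bounds on $W$ that we deduce from Lemma \ref{lem:Repeats} correspond to \cite[Lemmas 5.2 and 6.1]{CS}. The use of Maclaurin's inequality to reach $\Delta_q$ is also taken from \cite{CS}, and we include the classical proof of the case needed. The multinomial distribution was used for Khintchine inequalities by Pe\v{s}kir \cite{Peskir}, by way of a theorem of Rinott \cite{Rinott}.

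\subsection{Outline of the paper}
Section \ref{sec:Repeats} contains the key lemma. Sections \ref{sec:Classic}, \ref{sec:Coordinate} and \ref{sec:Gaussian} deduce the three theorems from it. Section \ref{sec:Closing} is not needed for them. It discusses the hypothesis, the Schur-monotone property and the diagonal stability conjecture of \cite{CS}.

\section{The number of repeats}\label{sec:Repeats}

By homogeneity, we assume from now on that $\E[X^2]=1$ and $\sum_ka_k^2=1$. Then $\norm{S}_2=1$. Put
\[
m_k=2^kr_k=\frac{\E[X^{2k}]}{\E[Z^{2k}]}.
\]
We have $m_0=m_1=1$, and $(m_k)$ is log-concave or log-convex together with $(r_k)$. The constants in the theorems become
\begin{equation}\label{eq:Constants}
\eta_p^p=\gamma_p^pm_q,\qquad A_p=\gamma_p^p\,|m_{q-1}-m_q|,\qquad B_p=\gamma_p^p\,|1-m_2|.
\end{equation}
Also, $r_1r_{q-1}-r_q$ has the sign of $m_{q-1}-m_q$, and $r_1^2-r_2$ has the sign of $1-m_2$. The sign assertions in the theorems therefore follow from the monotonicity of $(m_k)$ proved below.

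Let $I_1,\ldots,I_q$ be independent draws from $\{1,\ldots,n\}$ with $\pr(I_t=i)=a_i^2$, and let $N_i$ be the number of draws equal to $i$. A draw is a \emph{repeat} if it equals an earlier draw. Define the number of repeats and the weight by
\[
R=\sum_{i:\,N_i\geq1}(N_i-1)\in\{0,\ldots,q-1\},\qquad W=\prod_im_{N_i}.
\]

\begin{lemma}\label{lem:Repeats}
We have $\norm{S}_p^p=\gamma_p^p\,\E[W]$. If $(r_k)$ is log-concave, then $(m_k)$ is nonincreasing and, for every outcome of the draws,
\begin{equation}\label{eq:Chain}
m_q\leq m_{R+1}\leq W\leq m_2^R\leq1.
\end{equation}
If $(r_k)$ is log-convex, then $(m_k)$ is nondecreasing and \eqref{eq:Chain} is reversed.
\end{lemma}

\begin{proof}
The odd moments of $X$ vanish and $\E[X^{2k}]/(2k)!=m_k/(2^kk!)$. Summing over $\alpha\in\mathbb Z_{\geq0}^n$ with $|\alpha|=\sum_i\alpha_i=q$, we get
\[
\E[S^p]=p!\sum_{|\alpha|=q}\prod_i\frac{a_i^{2\alpha_i}\E[X^{2\alpha_i}]}{(2\alpha_i)!}
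=\gamma_p^p\sum_{|\alpha|=q}\Big(q!\prod_i\frac{a_i^{2\alpha_i}}{\alpha_i!}\Big)\prod_im_{\alpha_i}.
\]
The factor in parentheses is $\pr((N_1,\ldots,N_n)=\alpha)$, which proves the identity.

In the log-concave case, the ratios $m_{k+1}/m_k$ start at $1$ and do not increase. Hence $(m_k)$ is nonincreasing. Comparing products of $j$ consecutive ratios gives $m_{j+k+1}/m_{k+1}\leq m_{j+1}/m_1$. In other words, the shifted sequence $\mu_k=m_{k+1}$ satisfies
\begin{equation}\label{eq:Sub}
\mu_0=1,\qquad\mu_{j+k}\leq\mu_j\mu_k\quad(j,k\geq0).
\end{equation}
Now $W=\prod_{N_i\geq1}\mu_{N_i-1}$, and the subscripts in this product add up to $R$. Merging all factors by \eqref{eq:Sub} gives $W\geq\mu_R=m_{R+1}$. Splitting each factor by $\mu_k\leq\mu_1^k$ gives $W\leq\mu_1^R=m_2^R$. The outer inequalities in \eqref{eq:Chain} follow from monotonicity. In the log-convex case, every comparison is reversed.
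\end{proof}

\section{Khintchine-type inequalities}\label{sec:Classic}

We prove Theorem \ref{thm:Classic}. Take expectations in \eqref{eq:Chain} and multiply by $\gamma_p^p$ to obtain $\eta_p^p\leq\norm{S}_p^p\leq\gamma_p^p$. This is (a), and the reversed chain gives (b). The constant $\eta_p$ is attained when $n=1$. If every $a_k$ equals $n^{-1/2}$, then
\[
\pr(W\neq1)\leq\pr(R\geq1)\leq\binom q2\frac1n.
\]
Since $W$ lies between $1$ and $m_q$, it follows that $\norm{S}_p\to\gamma_p$ as $n\to\infty$.\qed

\section{Proof of Theorem \ref{thm:Coordinate}}\label{sec:Coordinate}

\subsection{Proof of (a) and (b)}
For $q=1$ both sides equal $1$, so let $q\geq2$. Put $U=m_q$ if all draws are equal, and $U=m_{q-1}$ otherwise. The first event has probability $\sum_ka_k^p$, so
\[
\E[U]=m_q+(m_{q-1}-m_q)\,\delta_q(a).
\]
Unless all draws are equal, $R+1\leq q-1$. Lemma \ref{lem:Repeats} therefore gives $W\geq m_{R+1}\geq U$ in case (a) and $W\leq m_{R+1}\leq U$ in case (b). Taking expectations and using \eqref{eq:Constants} proves both inequalities.

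\subsection{Sharpness}
Choose $i$ with $a_i^2$ maximal. Then $\sum_ka_k^p\leq a_i^2$, so each draw differs from $i$ with probability at most $\delta_q(a)$. If at most one draw differs from $i$, then $W=U$. Hence
\[
\pr(W\neq U)\leq\binom q2\delta_q(a)^2.
\]
Both $W$ and $U$ lie between $1$ and $m_q$, so $\E[W]-\E[U]=O(\delta_q(a)^2)$.\qed

\section{Proof of Theorem \ref{thm:Gaussian}}\label{sec:Gaussian}

We prove the inequalities with $\pr(R\geq1)$ in place of $\Delta_q(a)$. The next lemma, a bound for the birthday problem, shows that this is at least as strong. It is \cite[Lemma 6.2]{CS} in probabilistic form.

\begin{lemma}\label{lem:Birthday}
For $q\geq2$ we have $\pr(R\geq1)\geq\Delta_q(a)$, with equality if all $a_k^2$ are equal.
\end{lemma}

\begin{proof}
If $n<q$, both sides are $1$. For $n\geq q$ and $x_1,\ldots,x_n\geq0$, let $E_k$ be the average of the $\binom nk$ products $x_{i_1}\cdots x_{i_k}$ with $i_1<\cdots<i_k$. When $x_i=a_i^2$,
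\[
\pr(R=0)=q!\binom nqE_q\qquad\text{and}\qquad1-\Delta_q(a)=q!\binom nqE_2^{q/2}.
\]
So we need Maclaurin's inequality $E_q\leq E_2^{q/2}$, which is an equality for equal $x_i$. We recall the classical argument, valid for all $x_i\geq0$; see \cite{HLP}. For $n=q$, this is the AM--GM inequality for the products $x_ix_j$ with $i<j$. For $n>q$, Rolle's theorem shows that
\[
\frac1n\frac{d}{dt}\prod_{i=1}^n(t-x_i)=\sum_{k=0}^{n-1}(-1)^k\binom{n-1}{k}E_k\,t^{n-1-k}
\]
has $n-1$ nonnegative roots, counted with multiplicity. These roots have the same averages $E_2$ and $E_q$, so induction on $n$ applies.
\end{proof}

\subsection{Proof of (a) and (b)}
Put $V=1$ if $R=0$, and $V=m_2$ otherwise. Then
\[
\E[V]=1-(1-m_2)\,\pr(R\geq1).
\]
Lemma \ref{lem:Repeats} gives $m_2\leq1$ and $W\leq m_2^R\leq V$ in case (a), and the reverse inequalities in case (b). Take expectations, then apply Lemma \ref{lem:Birthday} and \eqref{eq:Constants}.

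\subsection{Sharpness}
Let every $a_k$ equal $n^{-1/2}$. Then $\Delta_q(a)=\pr(R\geq1)\geq\pr(I_1=I_2)=1/n$, and the two sides in the theorem differ by $\gamma_p^p\,|\E[W]-\E[V]|$. If $R\leq1$, then $W=V$. Given the earlier draws, each draw is a repeat with probability at most $q/n$. Hence
\[
\pr(W\neq V)\leq\pr(R\geq2)\leq\binom q2\Big(\frac qn\Big)^2.
\]
Both $W$ and $V$ lie between $1$ and $m_q$, so $\E[W]-\E[V]=O(n^{-2})$.\qed

\begin{remark}
We also recover the bound $\Delta_q(a)\geq\sum_ka_k^4$ of \cite[Lemma 6.3]{CS}. It is trivial for $n<q$. For $n\geq q$, the number $\theta=(1-\sum_ka_k^4)/(1-\frac1n)$ lies in $[0,1]$, and
\[
1-\Delta_q(a)=\theta^{q/2}\prod_{j=1}^{q-1}\Big(1-\frac jn\Big)\leq\theta\Big(1-\frac1n\Big)=1-\sum_ka_k^4.
\]
\end{remark}

\section{Closing remarks, Schur-monotonicity and diagonal stability}\label{sec:Closing}

\subsection{A weaker hypothesis}\label{sec:Weaker}
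For fixed $q\geq2$, the proofs of the three parts (a) need only $m_2\leq1$ and \eqref{eq:Sub} for $j+k<q$, since these imply $m_1\geq\cdots\geq m_q$. The reversed conditions suffice for the parts (b). In particular, moments of order above $p$ need not exist.

This hypothesis is strictly weaker than log-concavity. Take $q=6$, $0<t<1$ and $\mu_k=t^{\lfloor3k/2\rfloor}$ for $0\leq k\leq5$. Then $m_2<1$ and \eqref{eq:Sub} holds, but $m_3^2=t^6<t^5=m_2m_4$. Thus $(m_k)$ is not log-concave, and $\prod_im_{\alpha_i}$ is not Schur-concave on $|\alpha|=6$. For $t$ near $1$, these values come from a symmetric law. Indeed, add to the Gaussian density an even polynomial of degree at most $12$, restricted to $[-1,1]$. The Gram matrix of the monomials is invertible, so we can prescribe any sufficiently small change in the moments of orders $0,2,\ldots,12$ while keeping the density positive.

\subsection{The Schur-monotone property}
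For $u,v\in\R^n$, write $u\prec v$ if $v$ majorizes $u$. Equivalently, $u$ can be obtained from $v$ by permutations and finitely many moves that bring two coordinates closer while preserving their sum \cite[Chapter 2, Lemma B.1]{MOA}. The next theorem adds a deficit to \cite[Theorem 2.5]{CS}. As there, we differentiate in two coordinates. In place of Descartes' rule of signs we pair symmetric terms, the standard device behind Rinott's theorem \cite{Rinott}.

\begin{theorem}\label{thm:Schur}
Let $q\geq2$ and $\E[X^2]=1$. Suppose that either $(r_k)$ is log-concave and $\varepsilon=1$, or $(r_k)$ is log-convex and $\varepsilon=-1$. Put
\[
c=2^{2-q}\binom q2\,|1-m_2|\,\min\{1,m_{q-1}\}.
\]
If $a,b\in\R^n$ are unit vectors with $(b_1^2,\ldots,b_n^2)\prec(a_1^2,\ldots,a_n^2)$, then
\[
\varepsilon\Big(\Big\|\sum_kb_kX_k\Big\|_p^p-\Big\|\sum_ka_kX_k\Big\|_p^p\Big)\geq c\,\gamma_p^p\sum_k(a_k^4-b_k^4)\geq0.
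\]
\end{theorem}

\begin{proof}
For a nonnegative vector $u$ of any length, let
\[
F_s(u)=s!\sum_{|\alpha|=s}\prod_i\frac{m_{\alpha_i}u_i^{\alpha_i}}{\alpha_i!},
\]
so that $\norm{S}_p^p=\gamma_p^pF_q(a_1^2,\ldots,a_n^2)$. We may assume $n\geq2$. Write a probability vector as $u=(x,y,z)$ with $x\geq y$ and $z\in[0,1]^{n-2}$. Put $h=(x+y)/2\leq\frac12$ and $D=\varepsilon(\partial_y-\partial_x)$. Pairing the exponents $(j,k)$ and $(k,j)$ gives
\[
DF_s(x,y)=\sum_{\substack{j+k=s-1\\ j>k\geq0}}\frac{s!}{j!\,k!}\;\varepsilon\,(m_jm_{k+1}-m_{j+1}m_k)\,(x^jy^k-x^ky^j).
\]
Every term is nonnegative by log-monotonicity, and the sum is empty for $s\leq1$. For $s\geq2$, keep only $k=0$. Log-monotonicity gives $\varepsilon(m_{s-1}-m_s)\geq|1-m_2|\,m_{s-1}$, and convexity of $t^{s-2}$ gives $x^{s-1}-y^{s-1}\geq(s-1)(x-y)h^{s-2}$. Thus
\[
DF_s(x,y)\geq s(s-1)\,|1-m_2|\,m_{s-1}\,(x-y)\,h^{s-2}.
\]

Let $\kappa=\min\{1,m_{q-1}\}$. If $|\alpha|=q-s$, then $m_{s-1}\prod_im_{\alpha_i}$ is a value of the weight for $q-1$ draws, so it is at least $\kappa$ by Lemma \ref{lem:Repeats}. Hence $m_{s-1}F_{q-s}(z)\geq\kappa(1-2h)^{q-s}$, with the convention $0^0=1$. Since $F_q(u)=\sum_s\binom qsF_s(x,y)F_{q-s}(z)$, we obtain
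\begin{align*}
DF_q(u)&\geq\kappa\,|1-m_2|\,(x-y)\sum_{s=2}^q\binom qs s(s-1)h^{s-2}(1-2h)^{q-s}\\
&=\kappa\,|1-m_2|\,(x-y)\,q(q-1)(1-h)^{q-2}\;\geq\;2c\,(x-y).
\end{align*}
So the symmetric function $\varepsilon F_q(u)+c\sum_ku_k^2$ does not decrease when two coordinates move closer with their sum fixed. Such a move does not increase $\sum_ku_k^2$. Both inequalities follow.
\end{proof}

\subsection{Diagonal stability}
Let $Y_n=n^{-1/2}(X_1+\cdots+X_n)$. Under the hypotheses of Theorem \ref{thm:Schur}, the choice $b_k=n^{-1/2}$ gives
\begin{equation}\label{eq:Diagonal}
\varepsilon\big(\norm{Y_n}_p^p-\norm{S}_p^p\big)\geq c\,\gamma_p^p\sum_k\Big(a_k^2-\frac1n\Big)^2
\end{equation}
for every unit vector $a$. The constant is independent of $n$, and it is positive exactly when $m_2\neq1$. After rescaling $X$, this proves \cite[Conjecture 7.1]{CS} for even $p\geq4$ whenever $\E[X^4]\neq3(\E[X^2])^2$, with a constant depending on $p$ and the law of $X$. The case of random signs is due to Jakimiuk \cite{Jakimiuk}. We do not claim that $c$ is optimal.

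Both restrictions are necessary for a positive constant independent of $n$. If $p=2$, the left side of \eqref{eq:Diagonal} vanishes. If $p\geq4$ and $m_2=1$, let $n$ be even and choose $a$ so that $S=Y_{n/2}$. The sum on the right of \eqref{eq:Diagonal} is then $1/n$, whereas the left side is $O(n^{-2})$ by Theorem \ref{thm:Gaussian} with $B_p=0$.

\end{document}
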